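# A Sharp Dimension-Free Limit on the Variance Removed by Kaplan–Meier Weights in Functional Direct Binomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating censoring weights by the Kaplan–Meier method is known to lower the asymptotic variance of a weighted regression estimator, so treating the weights as known is conservative. With a functional predictor the number of coefficients diverges, and it is natural to ask whether this reduction accumulates. We show that it has a fixed total. Suppose that censoring is independent and that the horizon $t_0$ is reached event-free and uncensored with positive probability. In every dimension, the determinant of the true asymptotic covariance is at least $\kappa=P(C\ge t_0)/P(\text{outcome observed})$ times that of the naive one. Equality holds in the saturated limit for every such event and censoring law. The two probabilities defining $\kappa$ impose no further restriction on the closure of the attainable spectra. The plug-in covariance estimators obey the same inequality exactly, with $\kappa$ replaced by the mean nonzero weight divided by the largest weight. We deduce sharp upper bounds on the Gaussian-limit coverage of naive confidence regions. Under moment conditions, these bounds hold for bands and ellipsoids in the truncated functional model with $o(n^{2/7})$ basis functions. Determinant bounds are also given for covariate-dependent censoring, outcome weighting and the Fine–Gray model.

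## 1 Introduction

Our subject is the effect of estimated censoring weights on a regression with many coefficients. The motivation is the functional direct binomial model of Zheng et al. (2026), which relates the cumulative incidence at a horizon $t_0$ to a curve such as a glucose profile. That model is fitted by inverse probability of censoring weighting (IPCW), and a single Kaplan–Meier curve supplies the weights for a diverging number of basis coefficients. How much variance can that one curve remove from all the coefficients together?

There is a large literature on the direction of this effect. Efficient estimation of correctly modeled weights cannot increase the asymptotic variance (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003; Henmi and Eguchi, 2004). For direct binomial regression (Scheike et al., 2008), Blanche et al. (2023) showed that the usual sandwich estimator is conservative. Overgaard (2025), the closest earlier work, extended this result to stratified weights and pseudo-observations, wrote the excess variance as an integral, and determined when it vanishes. Su et al. (2023) studied a scalar treatment effect with a weight model of growing dimension. For uncensored outcomes, inference with a growing number of basis coefficients goes back to Müller and Stadtmüller (2005).

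To our knowledge, no sharp bound on the total size of the effect is available. The Kaplan–Meier curve is an infinite-dimensional nuisance estimate, so the correction can have full rank. Let $c$ be the probability that censoring does not occur before $t_0$. The known formulas show that each variance is reduced by at most the factor $c$. For the determinant in dimension $d$, this gives only $c^d$.

We replace $c^d$ by the constant $\kappa=c/\pi$, where $\pi$ is the probability that the outcome is observed. The result needs independent censoring, positivity at the horizon and second moments. The constant is attained by a single parameter, and it is also the exact limit for a saturated set of parameters. Thus the worst case for many coefficients is no worse than the worst case for one. In the Gaussian limit, a naive region of level $1-\alpha$, of any shape and dimension, has coverage at most $2\Phi(z_{1-\alpha/2}/\sqrt\kappa)-1$. The determinant bound does not use the binomial form of the score, so it applies to any mean-zero complete-case estimating function with these weights.

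Section 2 sets out the model and the two covariance matrices. Section 3 contains the main results, and Section 4 treats other weighting schemes. Section 5 evaluates the bounds numerically, and Section 6 discusses their scope. Regularity conditions and all proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 The Functional Direct Binomial Model

Let $T>0$ be an event time with cause $D$. Let $Z\in\mathbb R^L$ and $X\in\mathcal L^2[0,1]$ be covariates. For $Y=I(T\le t_0,D=1)$, the model is
$$
\mu=E(Y\mid Z,X)=g\Big\{\theta_0+\theta^\top Z+\int_0^1\beta(s)X(s)\,ds\Big\},\tag{1}
$$
where $g$ is a smooth map of $\mathbb R$ onto $(0,1)$ with $g'>0$. Given an orthonormal basis $\{\rho_j\}$, put $\varepsilon_j=\int_0^1X\rho_j$ and $V=(1,Z^\top,\varepsilon_1,\dots,\varepsilon_{p_n})^\top$. The dimension of $V$ is $d=p_n+L+1$. The binomial score is
$$
f=r(Y,V^\top\gamma)V,\qquad r(y,\eta)=\frac{\{y-g(\eta)\}g'(\eta)}{g(\eta)\{1-g(\eta)\}}.
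$$
Our target $\gamma$ is the root of $Ef=0$. It equals $(\theta_0,\theta^\top,\beta_1,\dots,\beta_{p_n})^\top$ when (1) holds with $\beta=\sum_{j\le p_n}\beta_j\rho_j$.

### 2.2 Estimation

Let $C>0$ be the censoring time, and write
$$
U=T\wedge t_0,\quad w=I(C\ge U),\quad G(t)=P(C>t),\quad a=1/G,\quad S(t)=P(U>t).
$$
Except in Section 4.1, we assume throughout that
$$
C\perp(T,D,Z,X),\qquad c:=G(t_0-)>0,\qquad P(T\ge t_0)>0.\tag{2}
$$
Ties are allowed. Let $\hat G$ be the Kaplan–Meier estimator of $G$ from $n$ independent subjects, with events placed before censorings at tied times. The true and estimated weights are $W=w/G(U-)$ and $\hat W=w/\hat G(U-)$. The estimator $\hat\gamma$ solves
$$
n^{-1}\sum_{i=1}^n\hat W_i\,r(Y_i,V_i^\top\hat\gamma)V_i=0.\tag{3}
$$

More generally, call a random vector $f$ *admissible* if it is a square-integrable function of the full data $(U,DI(T\le t_0),Z,X)$ with mean zero and nonsingular covariance. Put $m(t)=E\{fI(U>t)\}$. Integrals without limits run over $(0,t_0)$. The asymptotic covariances of $n^{-1/2}\sum W_if_i$ and $n^{-1/2}\sum\hat W_if_i$ are, respectively,
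$$
\Gamma=E\frac{ff^\top}{G(U-)},\qquad
\Sigma=\Gamma-\int\frac{mm^\top}{S}\,da=E(ff^\top)+\int S(t)\operatorname{Var}(f\mid U>t)\,da(t).\tag{4}
$$
These formulas are known (Overgaard, 2025, Corollary 1 and Theorem 2), and they are rederived in Section A.6. They give $c\Gamma\preceq E(ff^\top)\preceq\Sigma\preceq\Gamma$.

Let $J=-E\{\partial_\eta r(Y,V^\top\gamma)VV^\top\}$. The *true* covariance of $\hat\gamma$ is $\Omega=J^{-1}\Sigma J^{-1}$, and the *naive* covariance is $\Omega^*=J^{-1}\Gamma J^{-1}$. For any block of coefficients or contrasts, we call the eigenvalues $\nu_j\in(0,1]$ of the true covariance relative to the naive one its *relative spectrum*.

## 3 Asymptotic Properties and Inference

### 3.1 Asymptotic Properties

Define $\pi=P(w=1)$ and $\kappa=c/\pi$. This constant depends only on the marginal laws of $T$ and $C$.

**Theorem 1.** *Assume (2).*

*(i) Every admissible $f$, of any dimension, satisfies*
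$$
\det\Sigma\ \ge\ \kappa\,\det\Gamma.\tag{5}
$$

*(ii) Let $f_1,f_2,\dots$ be a finite or infinite sequence whose initial segments are admissible. Suppose its closed span in $L^2$ contains every square-integrable mean-zero function of $U$. Then $\det\Sigma/\det\Gamma$, computed from $(f_1,\dots,f_d)$, converges to $\kappa$ as the sequence is exhausted.*

A linear transformation of $f$ with full row rank is again admissible. Hence the relative spectrum of every block, including the functional block, satisfies
$$
\prod_j\nu_j\ge\kappa,\qquad\sum_j(1-\nu_j)\le\log(1/\kappa).
$$
Estimating the weights therefore removes at most $\log(1/\kappa)$ degrees of freedom from the limit of a naive Wald statistic, however large $p_n$ is. A single coefficient can take the whole reduction allowed by (5).

**Example 1.** Let $G(t_0/2)=1$. With probability $\mu\in(0,1)$, a cause 1 event occurs at $t_0/2$, and otherwise $T>t_0$. Let the covariates be centered and independent of $(T,D)$. Then $\pi=\mu+(1-\mu)c$. For $f=Y-\mu$, formula (4) gives
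$$
\Sigma=\mu(1-\mu),\qquad\Gamma=\mu(1-\mu)(1-\mu+\mu/c)=\Sigma/\kappa.
$$
The other coordinates of the score have $m=0$ and are orthogonal to this one. For every $p_n$, the relative spectrum is thus $(\kappa,1,\dots,1)$, with the reduction falling on the intercept.

The reduction can also be divided among the functional coefficients in any proportions.

**Theorem 2.** *Fix $0<c<\pi<1$ and $p\ge1$. Consider all laws that satisfy (2) with these values of $c$ and $\pi$, and for which (1) holds exactly with $p$ basis functions and an admissible score. The closure of the set of unordered relative spectra of $(\hat\beta_1,\dots,\hat\beta_p)$ is*
$$
\{\nu\in(0,1]^p:\ \nu_1\cdots\nu_p\ge\kappa\}.
$$

### 3.2 Variance Estimation

Let $\hat f_i=r(Y_i,V_i^\top\hat\gamma)V_i$. Put $\hat S(t)=n^{-1}\sum\hat W_iI(U_i>t)$ and $\hat m(t)=n^{-1}\sum\hat W_i\hat f_iI(U_i>t)$. The plug-in versions of (4) are
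$$
\hat\Gamma=n^{-1}\sum_i\hat W_i^2\hat f_i\hat f_i^\top,\qquad
\hat\Sigma=\hat\Gamma-\int\frac{\hat m\hat m^\top}{\hat S}\,d(1/\hat G).
$$
The usual sandwich estimator is $\hat\Omega^*=\hat J^{-1}\hat\Gamma\hat J^{-1}$, where $-\hat J$ is the derivative of the left side of (3).

**Theorem 3.** *Consider any data set in which some subject is under observation at $t_0$, equation (3) has a solution, and $\hat\Gamma$ is nonsingular. Then $0\prec\hat\Sigma\preceq\hat\Gamma$ and*
$$
\frac{\det\hat\Sigma}{\det\hat\Gamma}\ \ge\ \hat\kappa:=\frac{\text{mean of the nonzero }\hat W_i}{\max_i\hat W_i}.
$$

The largest possible effect of the correction can therefore be read from the weights before any model is fitted. In particular, no standard error shrinks by a factor smaller than $\hat\kappa^{1/2}$.

**Remark 1.** The variance estimator of Zheng et al. (2026) replaces $(Y-\mu)^2$ in $\hat\Gamma$ by $\mu(1-\mu)$. This changes the limit, because the weight is correlated with $Y$. In Example 1 it multiplies $\Gamma$ by $(1-\mu+c\mu)/\{\mu+c(1-\mu)\}$ in every direction. Our results concern the usual sandwich and do not apply to that variant.

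### 3.3 Inference

Let $\Psi(x)=2\Phi(x)-1$ and $\psi_\kappa(u)=\Psi\{\Psi^{-1}(u)/\sqrt\kappa\}$.

**Theorem 4.** *Assume (2) and an admissible score. For any $k$ linearly independent contrasts, let $\mathsf P$ and $\mathsf P^*$ be the centered normal laws with the true and the naive covariance.*

*(i) Every Borel set $A$ satisfies $\mathsf P(A)\le\psi_\kappa\{\mathsf P^*(A)\}$. If $A$ is convex and symmetric, then also $\mathsf P(A)\ge\mathsf P^*(A)$.*

*(ii) If $A$ is the naive Wald ellipsoid of level $1-\alpha$, then*
$$
\mathsf P(A)\le P\big(\chi_k^2\le\kappa^{-1/k}\chi^2_{k,1-\alpha}\big)=1-\alpha+O(k^{-1/2}).
$$

*(iii) For every $k$, every level and every $0<c<\pi<1$, neither upper bound can be lowered within model (1).*

We next pass from the Gaussian limit to the estimator with diverging $p_n$. Let $\mathcal B_n$ be any nonempty set of nonzero contrasts. For a positive definite matrix $A$, put
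$$
\|x\|_A=\sup_{b\in\mathcal B_n}\frac{|b^\top x|}{(b^\top Ab)^{1/2}},
$$
and let $\tau(A)$ be the $1-\alpha$ quantile of $\|N(0,A)\|_A$. The naive simultaneous intervals are
$$
b^\top\hat\gamma\pm\tau(\hat\Omega^*)\,(b^\top\hat\Omega^*b/n)^{1/2},\qquad b\in\mathcal B_n.\tag{6}
$$
They include intervals for scalar coefficients, bands for $\sum_{j\le p_n}\beta_j\rho_j(s)$, and Wald ellipsoids.

**Theorem 5.** *Suppose Assumptions A.1–A.4 hold; these include $p_n=o(n^{2/7})$. For any nonrandom $\mathcal B_n$, the probability that (6) covers all $b^\top\gamma$ lies between*
$$
1-\alpha-o(1)\qquad\text{and}\qquad2\Phi(z_{1-\alpha/2}/\sqrt\kappa)-1+o(1).
$$
*If $p_n\to\infty$, the coverage of the naive Wald ellipsoid for the functional block tends to $1-\alpha$.*

The correction is thus asymptotically irrelevant to the global test of $\beta=0$. By Example 1, it can remain fully relevant to a scalar coefficient in the same fit.

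## 4 Further Extensions

### 4.1 Covariate-dependent censoring

Suppose that $C\perp(T,D)\mid(Z,X)$, with conditional hazard $\lambda(t\mid Z,X)\le\bar\lambda(t)$. Here $\bar\lambda$ is nonrandom and $\bar\Lambda=\int\bar\lambda\,dt<\infty$. Now $G$ denotes the conditional survival function. Let $M$ be the censoring martingale. Let $B(t)$ be a bounded $q$-vector function of $(t,Z,X)$ whose coordinates span the constants. Write $\mathcal T$ for the closed space generated by $\int h^\top B\,dM$ with $h$ bounded and nonrandom.

When the weights are estimated efficiently in a correct censoring model, the influence function is the residual of $Wf$ after projection on that model's scores (van der Laan and Robins, 2003). Accordingly, let $\Gamma=\operatorname{Var}(Wf)$, and let $\Sigma$ be the covariance of the residual after projection on a closed subspace of $\mathcal T$. This covers Kaplan–Meier weights in $q$ strata. It also covers a Cox model on $[0,t_0]$ with $q-1$ bounded covariates.

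**Theorem 6.** *In this setting, every admissible $f$ satisfies $\det\Sigma/\det\Gamma\ge e^{-q\bar\Lambda}/\pi$.*

*The bound is the exact limit along a sequence that is complete among mean-zero functions of the full data, provided that the projection is on all of $\mathcal T$, $\lambda=\bar\lambda$, $B$ is constant in time, and $E\{BB^\top I(U>t)\}$ is nonsingular for $t<t_0$.*

The proof of Theorem 4(i)–(ii) applies with this constant. For fixed $\bar\Lambda$, the Gaussian-limit coverage of a $k$-dimensional naive Wald ellipsoid therefore tends to $1-\alpha$ when $q=o(\sqrt k)$.

This order cannot be improved. Take $q$ strata, each a copy of Example 1 with its own intercept, and add $k-q$ independent centered covariates. The Wald form is then distributed as $\kappa\chi_q^2+\chi^2_{k-q}$, with independent terms. If $q/\sqrt k\to x>0$, the coverage tends to $\Phi\{z_{1-\alpha}+x(1-\kappa)/\sqrt2\}$.

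### 4.2 Outcome weighting and the Fine–Gray model

Scheike et al. (2008) weight only the outcome. Their estimating function is $A(\hat WY-\mu)$, where $A$ is a square-integrable function of the covariates. Fine and Gray (1999) use time-dependent Kaplan–Meier weights. In either case, let $\Gamma$ and $\Sigma$ be the asymptotic covariances of the estimating function with true and with estimated weights, and suppose $\Sigma$ is nonsingular.

**Theorem 7.** *Assume (2).*

*(i) For outcome weighting with $\mu=E(Y\mid Z,X)\le\bar\mu<1$,*
$$
\frac{\det\Sigma}{\det\Gamma}\ge\frac{c(1-\bar\mu)}{1-c\bar\mu},
$$
*and this bound is attained.*

*(ii) Suppose the Fine–Gray model holds on $[0,t_0]$, with bounded covariates and continuous $T$ and $C$. Let $F_1$ and $F_2$ be the marginal cumulative incidences of cause 1 and of all other causes. Then*
$$
\log\frac{\det\Gamma}{\det\Sigma}\le\operatorname{tr}\{\Sigma^{-1}(\Gamma-\Sigma)\}\le\int\frac{F_2}{1-F_1}\,d(1/G).
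$$

Part (ii) shows that, for fixed $c$, the Kaplan–Meier term in the Fine–Gray variance is small when competing events are rare. This holds uniformly in the number of covariates and the size of their effects.

## 5 Numerical Illustration

Table 1 evaluates Theorem 4 for independent exponential $T$ and $C$. With $S_0=P(T>t_0)$,
$$
\pi=cS_0+(1-cS_0)\frac{\log S_0}{\log(cS_0)}.
$$
The entries are computed from the formulas and involve no simulation.

**Table 1.** Upper bounds on the limiting coverage of naive 95% regions.

| $S_0$ | $c$ | $\kappa$ | Any region | Wald, $k=2$ | Wald, $k=10$ |
|---|---|---|---|---|---|
| 0.8 | 0.8 | 0.976 | 0.953 | 0.952 | 0.951 |
| 0.8 | 0.5 | 0.916 | 0.959 | 0.956 | 0.952 |
| 0.8 | 0.2 | 0.763 | 0.975 | 0.968 | 0.957 |
| 0.5 | 0.8 | 0.937 | 0.957 | 0.955 | 0.952 |
| 0.5 | 0.5 | 0.800 | 0.972 | 0.965 | 0.956 |
| 0.5 | 0.2 | 0.539 | 0.992 | 0.983 | 0.965 |

In the second row about 45% of the outcomes are unobserved, yet no naive 95% band has limiting coverage above 96%. For ten coefficients in that row, the elementary determinant bound is $c^{10}<0.001$, whereas Theorem 1 gives $0.916$.

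## 6 Discussion

Under independent censoring, the variance reduction from Kaplan–Meier weights is a fixed total shared among the coefficients. The geometric mean of the relative spectrum is at least $\kappa^{1/d}$, which tends to one. By Theorem 6, a constant-factor gain per coefficient from modeling the censoring hazard requires a number of strata or censoring covariates proportional to $d$.

The results concern one horizon at a time. Theorem 5 concerns the parameter of the truncated model and does not address truncation bias. Section 4 compares asymptotic covariances and gives no limit theory for estimators with growing $q$. We do not claim that the rate $n^{2/7}$ or the Fine–Gray bound is optimal.

## Appendix

### A.1 Assumptions

The following conditions are used only for Theorem 5. That theorem is invariant under invertible linear transformations of $V$, so the conditions may be checked after standardizing $V$.

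**Assumption A.1.** Condition (2) holds, and the laws of $T$ and $C$ do not depend on $n$.

**Assumption A.2.** The functions $r(0,\cdot)$ and $r(1,\cdot)$ are nonincreasing and twice continuously differentiable, as they are for the logit, probit and complementary log–log links. The root $\gamma$ exists.

**Assumption A.3.** Let $H=1+\max_{0\le l\le2}\sup_{|u|\le1}|\partial_\eta^lr(Y,V^\top\gamma+u)|$. There is a constant $K$ such that $EH^{10}\le K$ and $E|b^\top V|^{10}\le K$ for all unit vectors $b$. The eigenvalues of $J$ and $E(ff^\top)$ are at least $1/K$.

**Assumption A.4.** $d=o(n^{2/7})$.

### A.2 Proof of Theorem 1

We move from $\Sigma$ to $\Gamma$ by restoring the correction in time order. Following a determinant through rank-one updates is a familiar device (for example, Lai and Wei, 1982). Define
$$
\Gamma_t=\Sigma+\int_{(0,t]}\frac{mm^\top}{S}\,da,\qquad
\mathcal D(t)=\frac{\det\Gamma_t}{\det\Sigma},\qquad
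\ell(t)=\frac{m(t)^\top\Gamma_{t-}^{-1}m(t)}{S(t)}.
$$
Then $d\mathcal D(t)=\mathcal D(t-)\ell(t)\,da(t)$. This follows from Jacobi's formula for the continuous part of $a$, and from the rank-one determinant formula at its jumps.

Suppose that $h(0)=1$ and $dh(t)=h(t-)\bar\ell(t)\,da(t)$ for a bounded $\bar\ell\ge0$. The quotient rule for functions of bounded variation gives
$$
1-\frac{\mathcal D(t)}{h(t)}=\int_{(0,t]}\frac{\mathcal D(s-)}{h(s)}\{\bar\ell(s)-\ell(s)\}\,da(s).\tag{7}
$$
In particular, $\ell\le\bar\ell$ implies $\mathcal D\le h$.

*Part (i).* Put
$$
G_t=G\{(U\wedge t)-\},\qquad R(t)=S(t)G(t-),\qquad\pi(t)=1-P(C\le t,\,C<U).
$$
Then $EG_t=\pi(t-)$ and $E\{G_tI(U>t)\}=R(t)$. For $u=b^\top f$, formula (4) shows that $b^\top\Gamma_{t-}b$ equals
$$
\mathcal Q_t(u)=E(u^2/G_t)+\int_{[t,t_0)}S(s)\operatorname{Var}(u\mid U>s)\,da(s).\tag{8}
$$
Let $\zeta=I(U>t)-R(t)/\pi(t-)$. Since $Eu=0$, we have $b^\top m(t)=E(u\zeta)$. By the Cauchy–Schwarz inequality,
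$$
\{E(u\zeta)\}^2\le E(u^2/G_t)\,E(G_t\zeta^2)\le\mathcal Q_t(u)\,R(t)\Big\{1-\frac{R(t)}{\pi(t-)}\Big\}.\tag{9}
$$
Now $S(t)\ell(t)$ is the supremum of $\{E(u\zeta)\}^2/\mathcal Q_t(u)$ over the span of the coordinates of $f$. Therefore
$$
\ell(t)\le\bar\ell(t):=G(t-)\{1-R(t)/\pi(t-)\}.
$$

Take $h(t)=\pi(t)a(t)$. Since $d\pi(t)=S(t)\,dG(t)$ and $a(t)\,dG(t)=-G(t-)\,da(t)$,
$$
dh(t)=\pi(t-)\,da(t)+a(t)\,d\pi(t)=\{\pi(t-)-R(t)\}\,da(t)=h(t-)\bar\ell(t)\,da(t).
$$
By (7), $\det\Gamma/\det\Sigma=\mathcal D(t_0-)\le h(t_0-)=\pi/c$.

*Part (ii).* Fix $t$ with $\bar\ell(t)>0$, and take $u=G_t\zeta$. This is a mean-zero function of $U$, and it gives equality in the first step of (9). It is constant on $\{U>t\}$, so the integral in (8) vanishes. The second step of (9) is therefore also an equality.

The form $\mathcal Q_t$ is continuous on $L^2$, and $u$ lies in the closed span of the $f_j$. Hence $\ell(t)\uparrow\bar\ell(t)$ for every $t$ as the sequence is exhausted. In (7) we have $\mathcal D(s-)/h(s)\le1$ and $0\le\bar\ell-\ell\le1$. Dominated convergence gives $\mathcal D(t_0-)\to\pi/c$. ∎

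### A.3 Proof of Theorem 2

Theorem 1 gives one inclusion. For the other, fix $\nu$ with $\prod\nu_j\ge\kappa$. Choose times
$$
0<s_{-1}<u_0<s_0<u_1<s_1<\dots<u_p<s_p<u_{p+1}=t_0.
$$
For small $\epsilon>0$, divide the population into groups $j=0,\dots,p$ with probabilities $\omega_j\propto\epsilon^{2j}$. Use no scalar covariates. Set $X=0$ in group 0 and $X=\rho_j$ in group $j\ge1$. Then $\varepsilon_j$ is the indicator of group $j$, and we write $\varepsilon_0$ for that of group 0.

Let $Y$ be Bernoulli$(\epsilon)$, independently of the group, and set $D=2-Y$. Put $T=u_0$ in group 0 and $T=u_{j+Y}$ in group $j\ge1$. Model (1) holds with $\beta=0$.

Let censoring before $t_0$ occur only at the points $s_j$, with
$$
G(s_j)=c/(\nu_{j+1}\cdots\nu_p),\qquad0\le j\le p.
$$
Then $G(s_p)=c$ and $G(s_0)\le\pi$. Choose $G(s_{-1})$ so that $P(w=1)=\pi$. The required value lies in $[\pi,\pi/\omega_0]$, so it lies in $[G(s_0),1]$ when $\epsilon$ is small.

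The model is saturated in the groups. The $\beta_j$ coordinate of $J^{-1}f$ is therefore proportional to
$$
(\omega_j\epsilon)^{-1/2}(Y-\epsilon)\{\varepsilon_j-(\omega_j/\omega_0)\varepsilon_0\}.
$$
The term containing $\varepsilon_0$ tends to zero in $L^2$, and both quadratic forms in (4) are bounded by $c^{-1}E(\cdot)^2$. We may thus work with $f_j=(\omega_j\epsilon)^{-1/2}(Y-\epsilon)\varepsilon_j$.

For these functions $\Gamma$ is diagonal, with $\Gamma_{jj}\to a(s_j)$. Each $f_j$ has mean zero within group $j$, and $s_j$ is the only censoring time that splits this group. Among the censoring times, the $j$th coordinate of $m$ is therefore nonzero only at $s_j$, where
$$
m_j(s_j)^2=\omega_j\epsilon(1-\epsilon)^2,\qquad S(s_j)=\omega_j\epsilon\{1+O(\epsilon)\}.
$$
Hence $\Sigma$ is also diagonal, with $\Sigma_{jj}\to a(s_j)-\{a(s_j)-a(s_{j-1})\}=a(s_{j-1})$. The ratios $\Sigma_{jj}/\Gamma_{jj}$ tend to $\nu_j$. ∎

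### A.4 Proof of Theorem 3

The weights sum to $n$ (compare Satten and Datta, 2001). To check this, let $N(t)=\#\{i:U_i\wedge C_i>t\}$. Suppose $e$ complete cases and $l$ censorings occur at $t<t_0$. Then $\hat G(t)=\hat G(t-)N(t)/\{N(t)+l\}$, so
$$
\frac{N(t)}{\hat G(t)}=\frac{N(t-)-e}{\hat G(t-)}.
$$
Thus $N/\hat G$ starts at $n$ and falls by the weight of each complete case. Its value at $t_0-$ is the total weight at $t_0$.

Apply Theorem 1 with censoring survival function $\hat G$ and with the full-data law that puts mass $\hat W_i/n$ on complete case $i$. Condition (2) holds. The score $\hat f$ has mean zero by (3), and its covariance is nonsingular because $\hat\Gamma$ is. Formula (4) returns $\hat\Gamma$ and $\hat\Sigma$.

For this law, $c=1/\max_i\hat W_i$ and
$$
\pi=n^{-1}\sum_i\hat W_i\hat G(U_i-)=n^{-1}\sum_iw_i.
$$
The last quantity is the reciprocal of the mean nonzero weight. ∎

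### A.5 Proof of Theorem 4

After a linear change of coordinates, $\mathsf P^*$ is standard normal and $\mathsf P=\bigotimes_jN(0,\nu_j)$, with $\nu_j\le1$ and $\prod\nu_j\ge\kappa$.

*(i)* On the line, the density ratio of $N(0,\nu)$ to $N(0,1)$ is nonincreasing in $|x|$. The Neyman–Pearson lemma gives $N(0,\nu)(A)\le\psi_\nu\{N(0,1)(A)\}$. The derivative of $\psi_\nu$ at $\Psi(x)$ is this density ratio, so $\psi_\nu$ is concave.

By Fubini's theorem and Jensen's inequality, the same bound holds for two product measures that differ only in this one factor. Change the coordinates one at a time and use $\psi_\nu\circ\psi_{\nu'}=\psi_{\nu\nu'}$. This gives
$$
\mathsf P(A)\le\psi_{\nu_1\cdots\nu_k}\{\mathsf P^*(A)\}\le\psi_\kappa\{\mathsf P^*(A)\}.
$$
The composition step follows the group privacy argument of Dong et al. (2022). The same functions appear as a lower bound for dilations in Latała and Oleszkiewicz (1999). The lower bound in (i) is the inequality of Anderson (1955).

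*(ii)* The ellipsoid $\{\sum\nu_jx_j^2\le y\}$ has volume at most that of the ball $\{|x|^2\le\kappa^{-1/k}y\}$. Centered balls maximize standard normal measure at fixed volume, which proves the bound. This step is the inequality of Okamoto (1960). The threshold moves by $O(1)$, and the $\chi^2_k$ density is $O(k^{-1/2})$ as $k\to\infty$, which gives the stated order.

*(iii)* Apply Theorem 2. For (i), take $\nu=(\kappa,1,\dots,1)$ and a symmetric slab in the first coordinate. For (ii), take every $\nu_j=\kappa^{1/k}$. ∎

### A.6 Proof of Theorem 5

*Step 1: the weights.* Let $\Lambda$ be the cumulative censoring hazard, and put
$$
M_i(t)=I(C_i\le t,C_i<U_i)-\int_{(0,t]}I(U_i>s,C_i\ge s)\,d\Lambda(s).
$$
These are martingales given the full data, with uniformly bounded total variation. Let $\bar M$ be their average, and let $\hat R(t)=n^{-1}\sum I(U_i>t,C_i\ge t)$. On $(0,t_0)$, the function $R$ is bounded away from zero and $\sup|\hat R-R|=O_p(n^{-1/2})$. With probability tending to one, Duhamel's equation gives
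$$
1-\frac{\hat G(t)}{G(t)}=\int_{(0,t]}\frac{\hat G(s-)}{G(s)\hat R(s)}\,d\bar M(s).
$$
Lenglart's inequality yields $\sup|\hat G-G|=O_p(n^{-1/2})$; see Andersen et al. (1993, Chapter II) for both tools. The predictable integrand is therefore $1/(SG)+O_p(n^{-1/2})$, uniformly. A second application of Lenglart's inequality gives
$$
\sup_{t<t_0}\Big|\frac{G(t)}{\hat G(t)}-1-\int_{(0,t]}\frac{d\bar M}{SG}\Big|=O_p(n^{-1}).
$$
Since $E|f|^2=O(d)$, it follows that
$$
n^{-1/2}\sum_i\hat W_if_i=n^{-1/2}\sum_i\xi_i+n^{-3/2}\sum_{i,j}h_{ij}+O_p(\sqrt{d/n}),
$$
where
$$
\xi_i=W_if_i+\int\frac{m}{SG}\,dM_i,\qquad h_{ij}=\int\frac{W_if_iI(U_i>s)-m(s)}{S(s)G(s)}\,dM_j(s).
$$
We have $E|h_{ij}|^2=O(d)$. For $i\ne j$, the term $h_{ij}$ has mean zero given either subject. The normalized double sum is thus $O_p(\sqrt{d/n})$.

The identity $W=1-\int dM/G$ gives $\xi=f-\int(f-m/S)\,dM/G$. Hence $E\xi=0$, $\operatorname{Var}\xi=\Sigma$ and $E|\xi|^3=O(d^{3/2})$.

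*Step 2: the root.* Let $\hat J(\delta)$ and $\hat\Gamma(\delta)$ be the sample matrices evaluated at $\gamma+\delta$. Fix $K_1$ and consider $|\delta|\le K_1\sqrt{d/n}$. Then $\max_i|V_i^\top\delta|=O_p(dn^{-2/5})=o_p(1)$, so the envelopes $H_i$ apply.

By Hölder's inequality, the matrix $n^{-1}\sum H_i^2|V_i|V_iV_i^\top$ has a mean of operator norm $O(\sqrt d)$. Its expected squared Frobenius deviation is $O(d^3/n)$. Its norm is therefore $O_p(\sqrt d)$. Similarly, $\|n^{-1}\sum H_i^2V_iV_i^\top\|=O_p(1)$.

We now compare the sample matrices with $J$ and $\Gamma$ in operator norm. Replacing $\delta$ by zero costs $O_p(d/\sqrt n)$. Replacing $\hat W$ by $W$ costs $O_p(n^{-1/2})$. Replacing averages by expectations costs $O_p(d/\sqrt n)$, again by a Frobenius bound. Thus
$$
\sup_\delta\{\|\hat J(\delta)-J\|+\|\hat\Gamma(\delta)-\Gamma\|\}=O_p(d/\sqrt n).\tag{10}
$$

The left side of (3) is the gradient of a concave weighted log-likelihood, and it is $O_p(\sqrt{d/n})$ at $\gamma$. By (10), it points inward on the sphere $|\delta|=K_1\sqrt{d/n}$, with probability arbitrarily close to one for large $K_1$ and $n$. On that event there is a root inside the sphere. It is unique because the Hessian there is negative definite. Step 1 and (10) now give
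$$
\sqrt n(\hat\gamma-\gamma)=J^{-1}n^{-1/2}\sum_i\xi_i+O_p(d^{3/2}/\sqrt n).\tag{11}
$$

*Step 3: normal approximation.* We use two results from Raič (2019, Theorems 1.1 and 1.2 and Proposition 1.1).

- For independent centered vectors $x_i\in\mathbb R^d$ whose covariances sum to the identity, the normal approximation error for their sum over convex sets is at most $(42d^{1/4}+16)\sum E|x_i|^3$.
- The inner and outer $\epsilon$-shells of a convex set each have standard normal measure at most $(0.59d^{1/4}+0.21)\epsilon$.

The eigenvalues of $\Omega$ and $\Omega^*$ are bounded away from zero and infinity. By Assumption A.4, $d^{7/4}/\sqrt n\to0$, so the remainder in (11) is $o_p(d^{-1/4})$. Consequently,
$$
\sup_{A\text{ convex}}\big|P\{\sqrt n(\hat\gamma-\gamma)\in A\}-N(0,\Omega)(A)\big|\to0.\tag{12}
$$

*Step 4: the estimated region.* Put $\mathcal K(A)=\{x:\|x\|_A\le\tau(A)\}$. By (10), there are constants $\vartheta_n\ge1$ with $(\vartheta_n-1)\sqrt d\to0$ such that
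$$
\vartheta_n^{-1}\Omega^*\preceq\hat\Omega^*\preceq\vartheta_n\Omega^*
$$
with probability tending to one. On this event the two seminorms differ by a factor of at most $\vartheta_n^{1/2}$. By Anderson's inequality, the two quantiles differ by a factor of at most $\vartheta_n$. Hence
$$
\vartheta_n^{-3/2}\mathcal K(\Omega^*)\subseteq\mathcal K(\hat\Omega^*)\subseteq\vartheta_n^{3/2}\mathcal K(\Omega^*).
$$
By Pinsker's inequality, these dilations change a centered normal probability by $O\{(\vartheta_n-1)\sqrt d\}$. With (12), the coverage of (6) is $N(0,\Omega)\{\mathcal K(\Omega^*)\}+o(1)$.

The set $\mathcal K(\Omega^*)$ is convex and symmetric, with naive probability $1-\alpha$. Theorem 4(i) gives the first claim. For the second, let $\mathcal B_n$ consist of all nonzero contrasts in the functional block and use Theorem 4(ii). ∎

### A.7 Proof of Theorem 6

Projection on a smaller space increases $\Sigma$, so we may project on $\mathcal T$. Write $I_t=I(U>t)$ and $\pi(t)=EG(U\wedge t)$. At time $t$, define
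$$
A_1=E(\lambda GI_tBB^\top),\quad A_2=E(\lambda^2GI_tBB^\top),\quad b=E(\lambda GI_tB),\quad Q=E(\lambda I_tfB^\top).
$$
Since $Wf=f-\int f\,dM/G$, the projection is a weighted least squares fit of $f/G$ on $B$ at each time. Thus $\Gamma-\Sigma=\int QA_1^+Q^\top dt$, where $A_1^+$ is the Moore–Penrose inverse. Moreover,
$$
\Gamma_t:=\Sigma+\int_0^tQA_1^+Q^\top ds
=E\frac{ff^\top}{G(U\wedge t)}+\int_t^{t_0}E\{\lambda GI_s(f/G-QA_1^+B)^{\otimes2}\}\,ds.\tag{13}
$$
Put $\zeta=\lambda I_tB-b/\pi(t)$. Then $Q=E(f\zeta^\top)$, and the argument for (9) gives
$$
Q^\top\Gamma_t^{-1}Q\preceq E\{G(U\wedge t)\zeta\zeta^\top\}=A_2-bb^\top/\pi(t).\tag{14}
$$
Choose $e$ with $e^\top B=1$. Then $b=A_1e$, so $b^\top A_1^+b=E(\lambda GI_t)=-\pi'(t)$. Also $A_2\preceq\bar\lambda A_1$. For almost every $t$, therefore,
$$
\frac{d}{dt}\log\det\Gamma_t=\operatorname{tr}(A_1^+Q^\top\Gamma_t^{-1}Q)\le q\bar\lambda(t)+\frac{\pi'(t)}{\pi(t)}.
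$$
Integration proves the inequality.

Under the additional conditions, $\operatorname{tr}(A_1^+A_2)=q\bar\lambda$. The vector $G(U\wedge t)\zeta$ has mean zero. On $\{U>t\}$ it is a nonrandom linear transformation of $B$, so its residual term in (13) vanishes. As in Theorem 1(ii), inequality (14) becomes an equality in the limit along a complete sequence. Dominated convergence finishes the proof. ∎

### A.8 Proof of Theorem 7

*(i)* Put $f=AY$ and $m(t)=E\{fI(U>t)\}$. With true weights, the estimating function is $A(Y-\mu)-\int f\,dM/G$. As in Step 1 of Section A.6, estimating the weights adds $\int m\,dM/(SG)$. Hence $\Gamma-\Sigma=\int mm^\top S^{-1}da$.

Define $\Gamma_t$ and $\ell$ as in Section A.2. Since $E\{\mu(1-\mu)AA^\top\}\succeq(1-\bar\mu)E(ff^\top)$,
$$
\Gamma_{t-}\succeq(1-\bar\mu)E(ff^\top)+\int_{(0,t)}E\{ff^\top I(U>s)\}\,da(s)\succeq\{a(t-)-\bar\mu\}E\{ff^\top I(U>t)\}.
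$$
The Cauchy–Schwarz inequality gives $\ell(t)\le1/\{a(t-)-\bar\mu\}$. Now apply (7) with $h=(a-\bar\mu)/(1-\bar\mu)$.

For equality, take $A=1$ and $G(t_0/2)=1$. Let a cause 1 event occur at $t_0$ with probability $\bar\mu$, and let a competing event occur at $t_0/2$ otherwise. Then $\Sigma=\bar\mu(1-\bar\mu)$ and $\Gamma=\bar\mu/c-\bar\mu^2$.

*(ii)* Let $M^{(1)}$ be the full-data subdistribution martingale. Let $V$ be the covariate vector and $\bar v(t)$ its limiting weighted risk-set mean. Put
$$
\phi_s=\int_s^{t_0}G(t)\{V-\bar v(t)\}\,dM^{(1)}(t),\qquad m(s)=E\{\phi_sI(T>s)\}.
$$
The true Fine–Gray weight at time $t$ is $G(t)\{1-\int_0^tdM/G\}$. By Fubini's theorem, the score contribution is $\phi_0-\int\phi_s\,dM(s)/G(s)$.

The Kaplan–Meier term of Fine and Gray (1999) is $-\int E\{\phi_sI(T\le s)\}\,dM/(SG)$. It equals $\int m\,dM/(SG)$ because $E\phi_s=0$. Therefore
$$
\Gamma-\Sigma=\int\frac{mm^\top}{S}\,da,\qquad\Sigma\succeq E(\phi_0\phi_0^\top)\succeq E(\phi_s\phi_s^\top),
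$$
where the last step uses orthogonality of martingale increments.

The vector $\phi_s$ vanishes if cause 1 has occurred by time $s$. The complementary event $\mathcal E$ has probability $S+F_2=1-F_1$. Hence $m=E(\phi_s\zeta)$, where
$$
\zeta=I(\mathcal E)\Big\{I(T>s)-\frac{S}{S+F_2}\Big\},\qquad E\zeta^2=\frac{SF_2}{1-F_1}.
$$
The Cauchy–Schwarz inequality gives $m^\top\Sigma^{-1}m\le SF_2/(1-F_1)$. Integration yields the trace bound, and $\log(1+x)\le x$ yields the determinant bound. ∎
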